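# The fastest rate of convergence of the conditional kernel density estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the average $L_1$-error of the conditional kernel density estimate can be for a single distribution if both bandwidths are chosen optimally. Suppose that the response depends on the $d$-dimensional covariate on some cube where the design density is bounded away from zero. If the design density is bounded, the usual rate $n^{-2/(d+5)}$ cannot be improved. Without boundedness the best exponent is exactly $5/14$ for $d=1$ and $(2d+4)/(7d+10)$ for $d\ge2$: no such distribution does better along any subsequence, and some attain this exponent along a subsequence. For $d\le2$ an explicit distribution attains it for all $n$, up to a logarithmic factor. A mixture with Laplace design gives the rate $n^{-2/7}$ for all $n$ in every dimension. The lower bounds need no smoothness or moment assumptions.

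*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Conditional density estimation, $L_1$-error, individual lower bound, saturation, reversible Markov chain.

## 1 Introduction

A bandwidth selector is usually judged by comparing it with the best bandwidth for the underlying distribution. This leads to the question of how well the best bandwidth itself can do. For the kernel estimate of a univariate density the answer is classical. Devroye and Penrod (1984) showed that, if the kernel is a bounded even density with compact support, then the expected $L_1$-error is at least of order $n^{-2/5}$ for every density and every sequence of bandwidths. So no density allows a faster rate than the one suggested by a Taylor expansion.

Now let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. Let $\mu$ be the distribution of $X$, and assume throughout that $Y$ has a conditional density $f_x=f(\cdot,x)$ given $X=x$. The estimate of Rosenblatt (1969) with the naive kernel $K=\frac12\mathbb 1_{[-1,1]}$ and bandwidths $h,H>0$ is

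$$f_n(y,x)=\frac{\sum_{i=1}^n\mathbb 1_{\{\|X_i-x\|\le H\}}\,K_h(y-Y_i)}{\sum_{i=1}^n\mathbb 1_{\{\|X_i-x\|\le H\}}},\tag{1}$$

where $K_h=K(\cdot/h)/h$ and $0/0=0$. Put

$$R_n(h,H)=\mathbf E\int\!\!\int|f_n(y,x)-f(y,x)|\,dy\,\mu(dx),\qquad R_n^*=\inf_{h,H>0}R_n(h,H).$$

Bott and Kohler (2014) choose $(h,H)$ from a set $\mathcal P_n\subseteq[1/n,n]\times(0,\infty)$ by a version of the combinatorial method of Devroye and Lugosi (1996). According to their Theorem 1, the expected error of the resulting estimate is, for every distribution, at most

$$5\inf_{(h,H)\in\mathcal P_n}R_{\lceil n/2\rceil}(h,H)+C\sqrt{\frac{\log n}{n}}.\tag{2}$$

How small can the first term be?

For smooth distributions the bias of (1) is of order $h^2+H^2$ and the stochastic error is of order $(nhH^d)^{-1/2}$. This gives the rate $n^{-2/(d+5)}$; see Hyndman et al. (1996) for the corresponding $L_2$ expansion with $d=1$. Faster rates of kernel estimates are known when the effective dimension is smaller than $d$. This happens for irrelevant covariates and multi-index models with suitable bandwidth matrices (Hall et al. (2004), Conn and Li (2017), Moriyama (2026)), and for singular designs (Schafgans and Zinde-Walsh (2026)). The leading bias term can also be reduced by adapting the shape of the kernel locally (Terrell and Scott (1992), Noh et al. (2017)). Minimax lower bounds are given by Efromovich (2007) and Li et al. (2022). They concern the worst member of a class and do not restrict $R_n^*$ for a given distribution.

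In this paper we determine the fastest rate of the unmodified estimate (1) when the dependence is truly $d$-dimensional. Unlike in the unconditional case, it is not the rate suggested by the Taylor expansion. Its exponent is

$$\rho_1=\frac5{14},\qquad\rho_d=\frac{2d+4}{7d+10}\quad(d\ge2),\tag{3}$$

which does not even tend to zero as the dimension grows. To our knowledge neither the lower bound nor the existence of such fast distributions has been noticed before.

The reason is as follows. Averaging over the ball of radius $H$ around $x$ is a reversible Markov operator, familiar from the theory of graph Laplacians (cf., e.g., Hein et al. (2007)). Its invariant measure is $\mu$ weighted by the mass of that ball. Measured with these weights, a certain amount of bias is unavoidable. The error, however, is measured with $\mu$ itself. Bias is therefore cheap where balls are heavy, and for suitable distributions all of it sits there. To construct such distributions we borrow from Calder and Slepčev (2020) the idea of using singular weights to give single points positive capacity.

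We use the following notation. $B(x,H)$ is the closed Euclidean ball with center $x$ and radius $H$, $\lambda$ is the Lebesgue measure, and $\|\cdot\|_1$ is the $L_1$-norm with respect to $\lambda$. Convolutions act on the variable $y$, and $K_h^{*k}$ is the $k$-fold convolution, which is the identity for $k=0$. The Laplacian $\Delta$ acts on $x$. The letters $c,C$ denote positive constants which may change from line to line and never depend on $n$, $h$ or $H$. Constants $c_d,C_d$ depend only on $d$.

Section 2 contains the main results, Section 3 two explicit examples, and Section 4 the proofs.

## 2 Main results

If $X$ is bounded and independent of $Y$, then (1) with large $H$ is an ordinary kernel estimate. The following condition excludes such degenerate cases.

**(A)** There are a cube $Q\subset\mathbb R^d$ and $c_0>0$ such that $\mu\ge c_0\lambda$ on $Q$ and $x\mapsto f_x$ is not $\lambda$-almost everywhere constant on $Q$.

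**Theorem 1** *a) For every distribution of $(X,Y)$,*
$$\liminf_{n\to\infty}n^{2/5}R_n^*>0.$$

*b) If (A) holds, then*
$$\liminf_{n\to\infty}n^{\rho_d}R_n^*>0.$$

*c) If (A) holds and $X$ has a bounded density, then*
$$\liminf_{n\to\infty}n^{2/(d+5)}R_n^*>0.$$

The next theorem shows that b) is sharp in every dimension, even if $X$ has a density. Let $\mathcal M$ be the set of all joint densities $F(x,y)$ on $[0,1]^d\times\mathbb R$ whose marginal $g(x)=\int F(x,y)\,dy$ is at least $1/2$ almost everywhere on $[0,1]^d$. With the $L_1$-distance, $\mathcal M$ is a complete metric space.

**Theorem 2** *Let $d\ge1$ and let $0<a_n\to\infty$ arbitrarily slowly. There is a dense $G_\delta$-subset of $\mathcal M$ all of whose members satisfy (A) and*
$$\liminf_{n\to\infty}\frac{n^{\rho_d}R_n^*}{a_n}=0.$$

**Remark 1.** Parts a) and c) of Theorem 1 are sharp as well. For a), take $X$ bounded and $Y$ normal and independent of $X$. For c), take $X$ uniform on $[0,1]^d$ and let $Y$ be its first coordinate plus independent normal noise. The integrated bias is then $O(h^2+H^2)$, and Lemma 2 b) below applies. Under (A) the best exponents are thus the following.

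| $d$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| bounded design density | 1/3 | 2/7 | 1/4 | 1/5 | 2/15 | 0 |
| arbitrary design | 5/14 | 1/3 | 10/31 | 14/45 | 3/10 | 2/7 |

**Remark 2.** By Theorem 1 a), the second term in (2) is of smaller order than the first for every distribution. Hence the ratio of the error of the Bott–Kohler estimate to the infimum in (2) always has limit superior at most 5.

**Remark 3.** Theorem 2 gives the fastest rate along a subsequence. For $d\le2$ the exponent $\rho_d$ is also attained along the whole sequence (Proposition 2). For $d\ge3$ we do not know whether this is possible. By Proposition 1, the best exponent along the whole sequence lies between $2/7$ and $\rho_d=2/7+8/(49d+70)$.

## 3 Examples

In the first example $X$ follows a mixture of two multivariate Laplace distributions. Let $J$ be uniform on $\{0,1\}$, let $U$ be standard exponential, and let $Z$ and $W$ be standard normal in $\mathbb R^d$ and $\mathbb R$, all independent. For a unit vector $a\in\mathbb R^d$ put
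$$X=Ja+\sqrt{2U}\,Z,\qquad Y=J+W.$$

**Proposition 1** *This distribution satisfies (A), and in every dimension*
$$R_n\big(n^{-1/7},\tfrac14n^{-2/(7d)}\big)=O(n^{-2/7}).$$

Here smoothing in $x$ causes no bias at all outside $B(0,H)\cup B(a,H)$.

In the second example the biases caused by smoothing in $x$ and in $y$ cancel each other. Let $d\in\{1,2\}$ and
$$\Gamma(x,t)=\|x\|^{2-d/2}\,t^{-2}\exp\Big(-\frac{\|x\|^2}{4t}\Big)\qquad(x\in\mathbb R^d,\ t>0).$$
Let $(X,U)$ have a density proportional to $\Gamma(x,t)e^{-t}$. Then $U$ is gamma distributed with shape $d/4$, and $X/\sqrt U$ is independent of $U$ and has moments of all orders. Put $Y=\sqrt{1+2U}\,W$ with an independent standard normal $W$.

**Proposition 2** *This distribution satisfies (A). For $H_n=n^{-1/(2d+5)}$ and $h_n=\sqrt{3/(d+2)}\,H_n$,*
$$R_n(h_n,H_n)=O(n^{-\rho_d}\log n).$$

By (2), the Bott–Kohler estimate with $\mathcal P_n=[1/n,n]\times(0,\infty)$ attains the rates of both propositions without knowing the distribution.

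## 4 Proofs

Fix $H>0$ and put $p(x)=\mu(B(x,H))$, which is positive $\mu$-almost everywhere. Define
$$Pv(x)=\frac1{p(x)}\int_{B(x,H)}v\,d\mu,\qquad\nu(dx)=p(x)\,\mu(dx).$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$ for the inner product and the norm of $L_2(\nu)$. Since the relation $\|x-x'\|\le H$ is symmetric, $P$ is a self-adjoint contraction on $L_2(\nu)$, we have $\int Pv\,d\nu=\int v\,d\nu$, and
$$\mathcal E(v):=\langle v,v-Pv\rangle=\frac12\iint_{\|x-x'\|\le H}|v(x)-v(x')|^2\,\mu(dx)\,\mu(dx').\tag{4}$$

A ball of radius $H$ can be partitioned into $c_d$ sets of diameter at most $H$, and on each of them $p$ is at least the $\mu$-measure of that set. This gives the well-known covering inequality (cf. Györfi et al. (2002), Chapter 23)
$$\int_{B(z,H)}\frac{\mu(dx)}{p(x)}\le c_d\qquad(z\in\mathbb R^d).\tag{5}$$

Applying $P$ to $f$ in the variable $x$, we define the integrated bias
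$$\beta=\int\|K_h*(Pf)_x-f_x\|_1\,\mu(dx).$$
All three lower bounds rest on the next lemma.

**Lemma 1** *Let $t>0$ and $\alpha\in\mathbb R$, and put*
$$u(x)=\int\cos(ty+\alpha)f(y,x)\,dy,\qquad\kappa=\frac{\sin(th)}{th},\qquad w=\kappa Pu.$$
*Then $|w|\le1$, $\int|w-u|\,d\mu\le\beta$, and*
$$\langle w,w-\kappa Pw\rangle\le\beta\,\min\big\{\sup\nolimits_x p(x),\ \sqrt{c_d}\,\|w\|_\nu\big\}.\tag{6}$$

**Proof.** We have $w(x)=\int\cos(ty+\alpha)\,(K_h*(Pf)_x)(y)\,dy$, which gives the first two claims. Since $w-\kappa Pw=\kappa P(u-w)$ and $P$ is self-adjoint,
$$\langle w,w-\kappa Pw\rangle=\kappa\int p\cdot Pw\cdot(u-w)\,d\mu\le\beta\,\sup_z\int_{B(z,H)}|w|\,d\mu.$$
The last integral is at most $p(z)$. By the Cauchy–Schwarz inequality and (5), it is also at most $\sqrt{c_d}\,\|w\|_\nu$. □

**Proof of Theorem 1.** Let $n,h,H$ be arbitrary and put $\varepsilon=R_n(h,H)$. By Lemma 2 a) below, $\beta\le2\varepsilon$. We may assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the distribution and will be decreased finitely many times.

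*Step 1: Choice of $u$.* In case a), put $\mu_0=\mu$ and $\alpha=0$, and take $t$ so small that $u$ is not $\mu$-almost everywhere zero. In cases b) and c), let $\mu_0\le\mu$ be the restriction of $c_0\lambda$ to $Q$, and choose $t,\alpha$ such that $u$ is not $\lambda$-almost everywhere constant on $Q$. This is possible because a density is determined by its characteristic function at the positive rationals.

For a sufficiently large $M\ge1$, the set of all $x$ with
$$|u(x)|\ge2/M\quad\text{and}\quad\lambda\{y:1/M\le f(y,x)\le M\}\ge1/M$$
has $\mu_0$-measure at least $2/M$. Let $A$ be the part of this set on which $|w|\ge1/M$. By Lemma 1 and Markov's inequality, $\mu_0(A)\ge1/M$ if $\varepsilon_0$ is small.

*Step 2: The bandwidth $h$ is small.* We claim that $h\le h_0:=\min\{1/(8M),1/t\}$ if $\varepsilon_0$ is small. Otherwise there is a sequence of pairs $(h,H)$ with $h>h_0$ and $\beta\to0$. Along it, $|\kappa|\le\kappa_0$ for some $\kappa_0<1$. The left side of (6) is at least $(1-\kappa_0)\|w\|_\nu^2$, so $\|w\|_\nu\to0$.

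If $H\ge H_0>0$ along a subsequence, then
$$0<\int u(x)^2\mu(B(x,H_0))\,\mu(dx)\le\|w\|_\nu^2+2\beta\to0,$$
which is impossible. So $H\to0$. By the Lebesgue–Besicovitch differentiation theorem, $Pu\to u$ $\mu$-almost everywhere. Hence
$$\int|u|\,d\mu\le\beta+\kappa_0\int|Pu|\,d\mu\to\kappa_0\int|u|\,d\mu,$$
which is again impossible. This proves the claim.

*Step 3: Two inequalities.* Since $th\le1$, we have $\kappa\ge1/2$ and $1-\kappa\ge t^2h^2/7$. The left side of (6) equals $(1-\kappa)\|w\|_\nu^2+\kappa\,\mathcal E(w)$. Therefore
$$h^2\|w\|_\nu^2+\mathcal E(w)\le C\varepsilon\,\min\{\sup p,\ \|w\|_\nu\}.\tag{7}$$
Lemma 2 c) below and Jensen's inequality give
$$\varepsilon\ge c\int_A(1+nhp)^{-1/2}\,d\mu_0\ge c\Big(1+nh\int_Ap\,d\mu_0\Big)^{-1/2}.$$
For small $\varepsilon_0$ this implies
$$n\,\varepsilon^2\,h\int_Ap\,d\mu_0\ge c.\tag{8}$$

*Step 4: Conclusion.* In case a), we have $\int_Ap\,d\mu\le M^2\|w\|_\nu^2$. From $\|w\|_\nu\le1$ and (7) we get
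$$h\|w\|_\nu^2\le(h^2\|w\|_\nu)^{1/2}\le C\varepsilon^{1/2}.$$
So (8) yields $n\varepsilon^{5/2}\ge c$, which proves a).

Now assume (A). By Fubini's theorem $\int p\,d\lambda=\lambda(B(0,H))$, so (8) gives
$$n\,\varepsilon^2\,hH^d\ge c.\tag{9}$$
We have $\int_Q|w-u|^2\,d\lambda\le2\beta/c_0$. Hence, for small $\varepsilon_0$, the distance of $w$ from the constants in $L_2(Q,\lambda)$ is at least $c$. Lemma 3 below then shows that $\mathcal E(w)\ge c\min\{H,1\}^{d+2}$. By (7), this forces $H\le1$ if $\varepsilon_0$ is small. Moreover $p\ge cH^d$ on $Q$. Thus
$$\mathcal E(w)\ge cH^{d+2},\qquad\|w\|_\nu^2\ge cH^d.\tag{10}$$

The left side of (7) dominates each of $\mathcal E(w)$, $2h\|w\|_\nu\,\mathcal E(w)^{1/2}$ and $h^2\|w\|_\nu^2$. With (10) and $p\le1$ we obtain
$$H^{d+2}\le C\varepsilon,\qquad hH^{(d+2)/2}\le C\varepsilon,\qquad h^2H^{d/2}\le C\varepsilon.$$
For $d=1$ it follows that
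$$hH=(hH^{3/2})^{3/5}(h^2H^{1/2})^{1/5}\le C\varepsilon^{4/5},$$
and for $d\ge2$ that
$$hH^d=hH^{(d+2)/2}\,(H^{d+2})^{\frac{d-2}{2d+4}}\le C\varepsilon^{\frac{3d+2}{2d+4}}.$$
In both cases (9) gives $n\varepsilon^{1/\rho_d}\ge c$, which proves b).

If $X$ has a bounded density, then $\sup p\le CH^d$. Now (7) and (10) give $h^2+H^2\le C\varepsilon$, and (9) yields $n\varepsilon^{(d+5)/2}\ge c$. This proves c). □

The two lemmas used above are of a standard type. We prove them in the form needed here.

**Lemma 2** *a) $R_n(h,H)\ge\beta/2$.*

*b) If $h,H\le1$, then*
$$R_n(h,H)\le\beta+C_d\left(\frac{\mathbf E\{(1+\|X\|)^{d+1}(1+Y^2)\}}{nhH^d}\right)^{1/2}.$$

*c) Let $M\ge1$, $h\le1/(8M)$, $p(x)>0$ and $1/M\le f(y,x)\le M$. Then, with $c_M>0$ depending only on $M$,*
$$\mathbf E|f_n(y,x)-f(y,x)|\ge c_M(1+nhp(x))^{-1/2}.$$

**Proof.** Fix $x$. Let $N$ be the number of $X_i$ in $B(x,H)$ and put $\bar f=K_h*(Pf)_x$. Given $N=m\ge1$, the variable $2hm\,f_n(y,x)$ is binomial with parameters $m$ and $2h\bar f(y)$. In particular, the conditional mean of $f_n(\cdot,x)$ is $\bar f$.

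a) Given $N=m\ge1$, the expected $L_1$-error is at least $\|\bar f-f_x\|_1$ by Jensen's inequality. Given $N=0$, it equals $1\ge\|\bar f-f_x\|_1/2$.

b) Put $s(x)=\mathbf E\{1+Y^2\mid X=x\}$. Then $\int(1+y^2)\bar f\,dy=Ps(x)+h^2/3\le2Ps(x)$. By the Cauchy–Schwarz inequality,
$$\mathbf E\{\|f_n(\cdot,x)-\bar f\|_1\mid N=m\}\le\int\sqrt{\frac{\bar f}{2hm}}\,dy\le C\sqrt{\frac{Ps(x)}{hm}}.$$
Furthermore $\mathbf E\{\mathbb 1_{\{N\ge1\}}/N\}\le2/(np(x))$ and $\mathbf P\{N=0\}\le(np(x))^{-1/2}$. Hence $R_n(h,H)-\beta$ is at most
$$\frac C{\sqrt{nh}}\int\sqrt{\frac{Ps}{p}}\,d\mu\le\frac C{\sqrt{nh}}\left(\int\frac{\mu(dx)}{(1+\|x\|)^{d+1}p(x)}\cdot\int(1+\|x\|)^{d+1}Ps(x)\,\mu(dx)\right)^{1/2}.$$
Integrating (5) against $(1+\|z\|)^{-d-1}dz$ shows that the first integral on the right is at most $C_dH^{-d}$. By Fubini's theorem and (5), the second is at most $C_d\int(1+\|x\|)^{d+1}s(x)\,\mu(dx)$.

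c) By Jensen's inequality, it suffices to bound the conditional expectation given $N=m$ from below by $c_M(1+mh)^{-1/2}$. This is clear if $m=0$ or if $|\bar f(y)-f(y,x)|>1/(2M)$.

Otherwise $1/(2M)\le\bar f(y)\le2M$. The centered binomial variable $L=2hm(f_n(y,x)-\bar f(y))$ then has variance $\sigma^2\ge mh/(2M)$ and fourth moment at most $3\sigma^4+\sigma^2$. By Hölder's inequality, $\mathbf E|L|\ge\sigma^2(1+3\sigma^2)^{-1/2}$. So $\mathbf E|f_n-\bar f|\ge c_M(1+mh)^{-1/2}$, and it remains to note that $\mathbf E|f_n-\bar f|\le2\,\mathbf E|f_n-f|$. All expectations in this paragraph are conditional on $N=m$. □

**Lemma 3** *Let $Q$ be a cube of side length $r$, let $v\in L_2(Q,\lambda)$ have mean value $v_Q$, and put $m=\lceil\sqrt d\,r/H\rceil$. Then*
$$\int_Q|v-v_Q|^2\,dx\le\frac{m^{d+2}}{2r^d}\iint_{Q\times Q,\ \|x-x'\|\le H}|v(x)-v(x')|^2\,dx\,dx'.$$

**Proof.** The left side equals $(2r^d)^{-1}\iint_{Q\times Q}|v(x)-v(x')|^2\,dx\,dx'$. With $x_i=x+\frac im(x'-x)$ we have
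$$|v(x)-v(x')|^2\le m\sum_{i=1}^m|v(x_i)-v(x_{i-1})|^2.$$
Each of the linear maps $(x,x')\mapsto(x_{i-1},x_i)$ has determinant $m^{-d}$ and maps $Q\times Q$ into the domain of integration on the right. □

**Proof of Theorem 2.** For fixed data, the error under $F\in\mathcal M$ is $\iint|g(x)f_n(y,x)-F(x,y)|\,dy\,dx$. It is bounded by 2 and is 2-Lipschitz in $F$. The densities of the sample under $F$ and $F'$ have $L_1$-distance at most $n\|F-F'\|_1$. Hence $F\mapsto R_n^*(F)$ is $(2n+2)$-Lipschitz, and the sets
$$\mathcal U_m=\bigcup_{n\ge m}\{F\in\mathcal M:\ n^{\rho_d}R_n^*(F)<a_n/m\}$$
are open. By Lemma 4 below they are dense.

The product densities form a closed subset of $\mathcal M$. It has empty interior, as one sees by mixing a product density with a non-product density having the same marginal $g$. Every other member of $\mathcal M$ satisfies (A) with $Q=[0,1]^d$. The assertion now follows from Baire's theorem. □

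**Lemma 4** *For every $F_0\in\mathcal M$ and $\gamma>0$ there is a constant $C'$ with the following property. For every sufficiently large $n$, some $F\in\mathcal M$ satisfies*
$$\|F-F_0\|_1\le\gamma\quad\text{and}\quad R_n^*(F)\le C'n^{-\rho_d}.$$

**Proof.** Write $D=[0,1]^d$. We may assume that
$$F_0(x,y)=g_0(x)\sum_{i=1}^I\psi_i(x)\varphi_i(y),$$
where $g_0$ is a bounded density with $\inf_Dg_0>1/2$, the $\psi_i\ge0$ are Lipschitz functions with sum one, and the $\varphi_i$ are smooth densities with compact support.

Indeed, such functions are dense in $\mathcal M$. First mix the marginal with the uniform density, truncate it at a high level and renormalize. Then average $f_x$ over small subcubes and approximate these finitely many averages by smooth densities with compact support. Finally, replace the indicators of the subcubes by a Lipschitz partition of unity.

We will choose $\eta\in(0,1)$, then $\delta$ with $1/\delta\in\mathbb N$, and then $H\le\delta/10$. In this proof $c,C$ may depend on $d,F_0,\eta$, but not on $\delta$. The constant $C'$ may depend on $\delta$ as well.

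*Step 1: The design.* Put $q=H$ if $d=1$ and $q=1$ if $d\ge2$, and let
$$h=(H^{d+2}/q)^{1/2},\qquad b=\eta\,\delta^dq^{1/2}.$$
Partition $D$ into $\delta^{-d}$ cubes $D_j$ with side length $\delta$ and centers $z_j$. Let $S_j=B(z_j,H/2)$, $S=\bigcup_jS_j$, and
$$\omega(x)=(\delta/\|x-z_j\|)^{(d-1)/2}\qquad(x\in D_j).$$
The function $\omega$ is bounded from below by a positive constant depending only on $d$, and $\int_D\omega^2\,dx\le C_d$. Let $\mu$ have the density
$$g=\frac1\zeta\Big(g_0+\eta\,\omega+b\sum_j\frac{\mathbb 1_{S_j}}{\lambda(S_j)}\Big)$$
on $D$. The normalizing constant satisfies $1\le\zeta\le1+C_d\eta$. We fix $\eta$ so small that $\zeta\le2$, $g\ge1/2$ and $\|g-g_0\|_1\le\gamma/2$ for all $\delta$ and $H$.

We have $g\ge c\,\omega$ on $D$ and $g\le C\omega$ on $D\setminus S$. Moreover,
$$p\ge b/2\ \text{ on }S,\qquad\nu(D)\le Cq,\qquad\int|v|\,d\mu\le CH^{-d/2}\|v\|_\nu.\tag{11}$$
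The first bound holds because $S_j$ has diameter $H$. The second is trivial for $d\ge2$, and for $d=1$ it follows from $\nu(D)\le2H\int g^2\,dx\le CH$. The third holds because $p\ge cH^d$ on $D$.

*Step 2: A Poincaré inequality.* We show that
$$\|v\|_\nu^2\le C\delta^2H^{-2}\,\mathcal E(v)\quad\text{for all }v\in L_2(\nu)\text{ vanishing on }S.\tag{12}$$
Fix $j$ and put
$$e_j=H^{-d-2}\iint_{D_j\times D_j,\ \|x-x'\|\le H}|v(x)-v(x')|^2\,\mu(dx)\,\mu(dx').$$
Let $Q_k$ be the cube with center $z_j$ and side length $2^{-k}\delta$, and let $v_k$ be the Lebesgue mean of $v$ over $Q_k$. Let $k^*$ be the first index with $Q_{k^*}\subseteq S_j$. For $0\le k\le k^*$ the side length of $Q_k$ is at least $H/(2\sqrt d)$, and $g\ge c\,2^{k(d-1)/2}$ on $Q_k$. Lemma 3 gives
$$\int_{Q_k}|v-v_k|^2\,dx\le C\delta^2\,2^{-k(d+1)}e_j,\qquad\text{hence}\qquad|v_k-v_{k+1}|^2\le C\delta^{2-d}\,2^{-k}e_j.$$
Since $v_{k^*}=0$, summing a geometric series shows that $v_k^2\le C\delta^{2-d}2^{-k}e_j$. Therefore $\int_{Q_k}v^2\,dx\le C\delta^2\,2^{-k(d+1)}e_j$. On $Q_k\setminus Q_{k+1}$ we have $\omega^2\le C\,2^{k(d-1)}$. Summation over $k$ and $j$ yields
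$$\int_Dv^2\omega^2\,dx\le C\delta^2H^{-d-2}\,\mathcal E(v).$$

Next, $\int_{B(x,H)\cap D}\omega\,d\lambda\le CH^d\omega(x)$ for $x\in D$. If $x$ has distance at least $2H$ from all centers, this holds because $\omega\le C\omega(x)$ on the ball. Otherwise it follows by integrating $\omega$ over $B(z_j,3H)$, where $z_j$ is the nearest center.

Finally we split $p(x)=\mu(B(x,H)\setminus S)+\mu(B(x,H)\cap S)$. Using $v=0$ on $S$ and (4), we get
$$\|v\|_\nu^2\le CH^d\int_Dv^2\omega^2\,dx+2\,\mathcal E(v).$$
This proves (12).

*Step 3: The Markov chain.* Consider the Markov chain with transition operator $P$, started at $x$. Let $T\ge0$ be the time of its first visit to $S$, let $J$ be the index of the ball visited at that time, and put $\tau(x)=\mathbf E_xT$.

If $v$ vanishes on $S$, then by (12)
$$|\langle v,Pv\rangle|\le\|v\|_\nu^2-\mathcal E(|v|)\le(1-cH^2/\delta^2)\|v\|_\nu^2.$$
So the self-adjoint operator $P_0=\mathbb 1_{D\setminus S}\,P\,\mathbb 1_{D\setminus S}$ has norm at most $1-cH^2/\delta^2$. From $\tau=\sum_{k\ge0}P_0^k\mathbb 1_{D\setminus S}$ and (11) we obtain $\|\tau\|_\nu\le C\delta^2H^{-2}q^{1/2}$, and
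$$h^2\int\tau\,d\mu\le C\delta^2(H^d/q)^{1/2}\le C\delta^2.\tag{13}$$
In particular, $T$ is almost surely finite for $\mu$-almost all $x$. Since $\tau=0$ on $S$ and $\tau=1+P\tau$ outside $S$, we also have Kac's formula
$$\int_S(1+P\tau)\,d\nu=\int(1+P\tau-\tau)\,d\nu=\nu(D).\tag{14}$$

For a $\Lambda$-Lipschitz function $\psi$ on $D$ put $\psi^*(x)=\mathbf E_x\psi(z_J)$. We claim that
$$\mathcal E(\psi^*)\le C\Lambda^2H^{d+2},\qquad\int|\psi^*-\psi|\,d\mu\le C\Lambda\delta.\tag{15}$$
Define $\theta:D\to D$ by $\theta(z_j+re)=z_j+2(r-2H)_+\,e$ for unit vectors $e$ and $0\le r\le4H$, and by $\theta(x)=x$ elsewhere. This map is 2-Lipschitz and moves no point by more than $2H$. The function $\psi\circ\theta$ is constant on each $B(z_j,2H)$, so pairs with a point in $S$ do not contribute to (4). Hence
$$\mathcal E(\psi\circ\theta)\le C\Lambda^2H^2\iint_{D\times D,\ \|x-x'\|\le H}\omega(x)\omega(x')\,dx\,dx'\le C\Lambda^2H^{d+2},$$
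where we used $2\omega(x)\omega(x')\le\omega(x)^2+\omega(x')^2$.

The function $v=\psi\circ\theta-\psi^*$ vanishes on $S$, while $\psi^*-P\psi^*$ vanishes outside $S$. Therefore $\mathcal E(\psi\circ\theta)=\mathcal E(\psi^*)+\mathcal E(v)$. This gives the first part of (15). By (11) and (12) it also gives $\int|v|\,d\mu\le C\Lambda\delta$, and the second part follows.

*Step 4: The conditional density.* Put $\chi_j=\sum_i\psi_i(z_j)\varphi_i$ and define
$$f_x=\mathbf E_x\{K_h^{*T}*\chi_J\},\qquad F(x,y)=g(x)f_x(y).$$
Then $F\in\mathcal M$, and $\mathbf EY^2\le C+h^2\int\tau\,d\mu\le C$. By Taylor's formula, $\|K_h^{*k}*\chi_j-\chi_j\|_1\le Ckh^2$. Hence
$$\Big\|f_x-\sum_i\psi_i^*(x)\varphi_i\Big\|_1\le Ch^2\tau(x).$$
With (13) and (15) we get $\|F-F_0\|_1\le\gamma/2+C\delta$. We fix $\delta$ such that this is at most $\gamma$.

By the Markov property,
$$K_h*(Pf)_x=f_x\qquad(x\in D\setminus S),$$
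so there is no bias outside $S$. Put $u_j(x)=\mathbf P_x\{J=j\}$. For $x\in S_j$ we have $f_x=\chi_j$ and
$$\|K_h*(Pf)_x-f_x\|_1\le Ch^2(1+P\tau(x))+2(1-Pu_j(x)).$$
The function $u_j$ equals $\psi^*$ for $\psi(x)=(1-\|x-z_j\|/\delta)_+$. It is one on $S_j$, zero on $S\setminus S_j$, and equal to $Pu_j$ outside $S$. So (15) gives
$$\int_{S_j}(1-Pu_j)\,d\nu=\mathcal E(u_j)\le C'H^{d+2}.$$
Using (11) and (14), we conclude that
$$\beta\le\frac Cb\Big(h^2\nu(D)+\sum_j\mathcal E(u_j)\Big)\le C'H^{d+2}q^{-1/2}.$$

We now apply Lemma 2 b). For $d=1$ it gives
$$R_n^*(F)\le C'\big(H^{5/2}+(nH^2)^{-1/2}\big),$$
and we take $H=n^{-1/7}$. For $d\ge2$ it gives
$$R_n^*(F)\le C'\big(H^{d+2}+(nH^{(3d+2)/2})^{-1/2}\big),$$
and we take $H=n^{-2/(7d+10)}$. In both cases $H\le\delta/10$ for large $n$, and $R_n^*(F)\le C'n^{-\rho_d}$. □

**Proof of Proposition 1.** The density of $\sqrt{2U}Z$ is
$$G(x)=\int_0^\infty e^{-t}(4\pi t)^{-d/2}e^{-\|x\|^2/(4t)}\,dt.$$
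The heat equation and an integration by parts give $\Delta G=G$ on $\mathbb R^d\setminus\{0\}$. For $r<\|x\|$, the mean $m(r)$ of $G$ over the sphere of radius $r$ around $x$ therefore satisfies
$$m''+\frac{d-1}rm'=m,\qquad m(0)=G(x),\qquad m'(0)=0.$$
So it is $G(x)$ times a function of $r$ alone. Consequently $\int_{B(x,H)}G\,d\lambda=k(H)G(x)$ for $\|x\|>H$, where $k(H)$ does not depend on $x$.

The density of $X$ is $g(x)=(G(x)+G(x-a))/2$. With the standard normal density $\varphi$,
$$f_x=(1-u(x))\,\varphi+u(x)\,\varphi(\cdot-1),\qquad u(x)=\frac{G(x-a)}{2g(x)}.$$
Since $G$ is positive and strictly decreasing in $\|x\|$, (A) holds. The mean value property shows that $Pu=u$ outside $B(0,H)\cup B(a,H)$.

Let $H\le1/4$. On $B(0,2H)$ the function $ug=G(\cdot-a)/2$ is bounded by a constant, so $Pu\le CH^d/p$ on $B(0,H)$. By (5),
$$\int_{B(0,H)}|Pu-u|\,d\mu\le CH^d\int_{B(0,H)}\frac{d\mu}p+\int_{B(0,H)}ug\,d\lambda\le CH^d.$$
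The same argument applies to $1-u$ on $B(a,H)$. Thus $\beta\le C(h^2+H^d)$, and Lemma 2 b) gives the assertion. □

**Proof of Proposition 2.** *Step 1: A differential equation.* Let $\phi_t$ be the density of $\mathcal N(0,1+2t)$, so that $\partial_t\phi_t=\phi_t''$. With a normalizing constant $c_1$, the joint and marginal densities are
$$F(x,y)=c_1\int_0^\infty\Gamma(x,t)e^{-t}\phi_t(y)\,dt,\qquad g(x)=c_1\int_0^\infty\Gamma(x,t)e^{-t}\,dt.$$
Write $r=\|x\|$. Direct differentiation gives $\partial_t\Gamma=\Delta\Gamma-\frac{d(4-d)}{4r^2}\Gamma$. Integrating by parts in $t$, we obtain for $x\ne0$
$$(\Delta+\partial_y^2)F=VF,\qquad\Delta g=Vg,\qquad V=1+\frac{d(4-d)}{4r^2}.\tag{16}$$

*Step 2: Bounds on derivatives.* Let $\partial_x^i$ denote any partial derivative of order $i$ in $x$, and let $0\le i,j\le4$. Then
$$|\partial_x^i\Gamma|\le Cr^{2-d/2-i}\,t^{-2}e^{-r^2/(8t)},\qquad\|\partial_y^j(\phi_t-\phi_0)\|_1\le Ct.$$
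Put $F_1=F-g\phi_0$ and $\ell(r)=\log(2+1/r)$. Using $r^2/(16t)+t/2\ge r/3$ and integrating in $t$, we get
$$|\partial_x^ig(x)|\le Cr^{-d/2-i}e^{-r/3},\qquad\|\partial_x^i\partial_y^jF_1(x,\cdot)\|_1\le Cr^{2-d/2-i}\ell(r)e^{-r/3}.\tag{17}$$
Restricting the integral to $t\in[r^2,2r^2]$ shows that $g(x)\ge cr^{-d/2}$ for $r\le1$. Hence
$$\|f_x-\phi_0\|_1\le Cr^2\ell(r)\qquad(x\ne0).\tag{18}$$
In particular $f_x\to\phi_0$ as $x\to0$. On the other hand $f_x\ne\phi_0$, because the variance of $f_x$ exceeds one. So (A) holds for a small cube around the origin.

*Step 3: The bias.* Let $H\le1$ and $s:=h^2/6=H^2/(2d+4)$. By (17) the ball $B(0,2H)$ has $\mu$-measure at most $CH^{d/2}$. By (18) its contribution to $\beta$ is therefore at most $CH^{2+d/2}\ell(H)$.

Now let $r>2H$, and denote Lebesgue averages over $B(x,H)$ by a bar. Then
$$\bar g\cdot\big(K_h*(Pf)_x-f_x\big)=K_h*\overline{F_1}-(f_x-\phi_0)\,\bar g+(K_h*\phi_0-\phi_0)\,\bar g.\tag{19}$$
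We expand the right side by Taylor's formula. The term of order zero is $F_1-(f_x-\phi_0)g=0$, and the terms of odd order vanish by symmetry. By (16), the term of order two is
$$s\big[(\Delta+\partial_y^2)F_1-(f_x-\phi_0)\Delta g+g\phi_0''\big]=s\big[(\Delta+\partial_y^2)F-f_x\Delta g\big]=0.$$
By (17) and (18), each of the three remainders has $L_1$-norm at most $CH^4r^{-2-d/2}\ell(r)e^{-r/4}$.

By (16), $g$ is subharmonic away from the origin, so $g(x)\le\bar g$. Hence (19) shows that the contribution of $\{r>2H\}$ to $\beta$ is at most
$$CH^4\int_{2H}^\infty r^{d/2-3}\ell(r)\,dr\le CH^{2+d/2}\ell(H).$$
Lemma 2 b) now gives
$$R_n(h_n,H_n)\le C\big(H_n^{2+d/2}\ell(H_n)+(nH_n^{d+1})^{-1/2}\big)=O\big(n^{-\frac{d+4}{4d+10}}\log n\big).$$
The exponent equals $5/14$ for $d=1$ and $1/3$ for $d=2$. □

## References

[1] Bott, A.-K. and Kohler, M. (2014). Adaptive estimation of a conditional density. Preprint, Technische Universität Darmstadt.

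[2] Calder, J. and Slepčev, D. (2020). Properly-weighted graph Laplacian for semi-supervised learning. *Applied Mathematics and Optimization*, **82**, pp. 1111–1159.

[3] Conn, D. and Li, G. (2017). An oracle property of the Nadaraya-Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

[4] Devroye, L. and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Annals of Statistics*, **24**, pp. 2499–2512.

[5] Devroye, L. and Penrod, C. S. (1984). Distribution-free lower bounds in density estimation. *Annals of Statistics*, **12**, pp. 1250–1262.

[6] Efromovich, S. (2007). Conditional density estimation in a regression setting. *Annals of Statistics*, **35**, pp. 2504–2535.

[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer-Verlag, New York.

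[8] Hall, P., Racine, J. and Li, Q. (2004). Cross-validation and the estimation of conditional probability densities. *Journal of the American Statistical Association*, **99**, pp. 1015–1026.

[9] Hein, M., Audibert, J.-Y. and von Luxburg, U. (2007). Graph Laplacians and their convergence on random neighborhood graphs. *Journal of Machine Learning Research*, **8**, pp. 1325–1368.

[10] Hyndman, R. J., Bashtannyk, D. M. and Grunwald, G. K. (1996). Estimating and visualizing conditional densities. *Journal of Computational and Graphical Statistics*, **5**, pp. 315–336.

[11] Li, M., Neykov, M. and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics*, **16**. arXiv:2103.07095.

[12] Moriyama, T. (2026). On large bandwidth matrix values kernel smoothed estimators for multi-index models. arXiv:2603.03763.

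[13] Noh, Y.-K., Sugiyama, M., Kim, K.-E., Park, F. C. and Lee, D. D. (2017). Generative local metric learning for kernel regression. *Advances in Neural Information Processing Systems*, **30**.

[14] Rosenblatt, M. (1969). Conditional probability density and regression estimators. *Multivariate Analysis II* (Ed. P. R. Krishnaiah), Academic Press, New York, pp. 25–31.

[15] Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

[16] Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Annals of Statistics*, **20**, pp. 1236–1265.
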